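# A Short Proof of Minimax Bounds for Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the lower bounds of Lee and Courtade on the $L_2$ and entropic prediction risks of generalized linear models. Along a line, the posterior log-density has bounded curvature, and one use of convexity shows that it then has at least the entropy of a Gaussian. No Fisher information or functional inequality is involved. The argument also gives a stronger theorem: the spectral quantities in the original bounds are replaced by the rank of the design matrix, with constants that the Gaussian linear model attains.

## 1 Introduction

Let $M\in\mathbb R^{n\times d}$ be a fixed design matrix with rows $m_1^\top,\dots,m_n^\top$, and let $\theta\in\Theta\subseteq\mathbb R^d$ be an unknown parameter. In a generalized linear model (GLM), the observation $X\in\mathbb R^n$ has density

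$$
f(x;\theta)=\prod_{j=1}^n g(x_j)\exp\left(\frac{x_j\eta_j-\Phi(\eta_j)}{s(\sigma)}\right),\qquad \eta:=M\theta, \tag{1}
$$

with respect to a $\sigma$-finite measure. Here $g\ge0$, the function $\Phi:\mathbb R\to\mathbb R$ is the cumulant function, and $s(\sigma)>0$ is a scale parameter. The prediction problem is to recover $M\theta$ from $X$.

We write $h(Y)$ for the differential entropy of a real random variable $Y$, in nats. The conditional entropy $h(Y|S)=h(Y)-I(Y;S)$ is the average entropy of the conditional law of $Y$ given $S$. A constant has entropy $-\infty$. Following Lee and Courtade [1], we consider two risks.

1. **Minimax $L_2$ prediction risk:**

$$
R_2(M,\Theta):=\frac1n\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E\|M\hat\theta-M\theta\|^2. \tag{2}
$$

2. **Entropic Bayes prediction risk:**

$$
R_p(M,\Theta):=\frac1n\inf_{\hat\theta}\sup_{\mu}\sum_{i=1}^n\exp\left(2h(m_i^\top\theta\,|\,m_i^\top\hat\theta)\right). \tag{3}
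$$

The infima run over measurable functions of $X$. The supremum in (3) runs over priors $\mu$ on $\Theta$ for which the entropies exist. The two risks are linked by textbook facts [2].

**Lemma 1.** *If $\hat Y$ is a real-valued function of $S$ and the entropies exist, then*

$$
e^{2h(Y|S)}\le e^{2h(Y|\hat Y)}\le 2\pi e\,\mathbb E(Y-\hat Y)^2 .
$$

*Proof.* The first inequality is data processing. For the second, $h(Y|\hat Y)=h(Y-\hat Y|\hat Y)\le h(Y-\hat Y)$, and a variable with second moment $v$ has entropy at most $\frac12\log(2\pi e v)$. □

### 1.1 Contributions

1. We prove both parts of the main theorem of [1] by one argument. Besides Lemma 1 and linear algebra, it uses only Bayes' rule and the fact that a convex function lies above its tangent. Sections 3.1 and 3.2 contain the whole proof.

2. The same argument gives the best possible bound over this class of GLMs, for both risks and every design matrix.

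## 2 Main Results and Discussion

We make the same single assumption as [1].

**Assumption:** $\Phi''\le L$ on $\mathbb R$, for some $L>0$.

Let $\Lambda_M=(\lambda_1,\dots,\lambda_d)$ list the eigenvalues of $M^\top M$ in decreasing order, and let $\Lambda_M^{-1}$ list their reciprocals. Put

$$
\Gamma(M):=\max\left(\frac{\|\Lambda_M\|_1^2}{\|\Lambda_M\|_2^2},\ \lambda_d\|\Lambda_M^{-1}\|_1\right),
$$

where the first entry is read as $0$ if $M=0$, and the second as $0$ if $\lambda_d=0$. The main theorem of Lee and Courtade [1, Theorem 3] asserts that, up to universal constants,

$$
R_2(M,\mathbb R^d)\gtrsim\frac{s(\sigma)}{nL}\,\Gamma(M),\qquad
R_p(M,\mathbb R^d)\gtrsim\frac{s(\sigma)}{nL}\,\frac{\|\Lambda_M\|_1^2}{\|\Lambda_M\|_2^2}. \tag{4}
$$

Both inequalities are contained in the following statement.

**Theorem 2.** *For the model (1) with any design $M\in\mathbb R^{n\times d}$,*

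$$
R_2(M,\mathbb R^d)\ \ge\ \frac{R_p(M,\mathbb R^d)}{2\pi e}\ \ge\ \frac{s(\sigma)}{nL}\operatorname{rank}(M)\ \ge\ \frac{s(\sigma)}{nL}\,\Gamma(M). \tag{5}
$$

*This remains true if the vector $M\hat\theta$ in (2) and (3) may be any measurable $\mathbb R^n$-valued function $\hat\eta$ of $X$.*

Sparse parameters are handled by selecting columns.

**Corollary 3** (Sparse version). *For $\Theta_k:=\{\theta\in\mathbb R^d:\|\theta\|_0\le k\}$,*

$$
R_2(M,\Theta_k)\ \ge\ \frac{R_p(M,\Theta_k)}{2\pi e}\ \ge\ \frac{s(\sigma)}{nL}\min\big(k,\operatorname{rank}(M)\big).
$$

A submatrix $Q$ formed from at most $k$ columns of $M$ has $\Gamma(Q)\le\operatorname{rank}(Q)\le\min(k,\operatorname{rank}(M))$. Corollary 3 therefore implies Corollary 4 and Theorem 5 of [1].

The Gaussian linear model shows that the constants are optimal.

**Corollary 4** (Gaussian linear model). *Let $X\sim\mathcal N(LM\theta,\,Ls(\sigma)\mathrm I_n)$, which is the model (1) with $\Phi(t)=Lt^2/2$. Then the first two inequalities in (5) are equalities for every $M$.*

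**Remark 5.** Remark 6 of [1] strengthens (4) by replacing $\|\Lambda_M\|_1^2/\|\Lambda_M\|_2^2$ with $\sum_i\|m_i\|^4/\|Mm_i\|^2$, summed over nonzero rows. Theorem 2 covers this version too. If $H$ is the orthogonal projection onto the column space of $M$, then

$$
\|m_i\|^2=e_i^\top Mm_i=(He_i)^\top Mm_i\le\sqrt{H_{ii}}\,\|Mm_i\|.
$$

So the sum is at most $\operatorname{Tr}H=\operatorname{rank}(M)$.

### 2.1 Related Work

The closest work is [1], whose proof of (4) has three main ingredients.

- A bound on mutual information in terms of Fisher information, due to Aras, Lee, Pananjady and Courtade [3, Theorem 2]. Its proof uses logarithmic Sobolev inequalities, the Bakry–Émery theorem and a fixed-point argument.
- An estimate of the Fisher information that $X$ carries about $m_i^\top\theta$ once the other directions have been integrated out [1, Lemma 11]. This requires differentiating a mixture over a possibly degenerate Gaussian and controlling a remainder term.
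- A separate minimax theorem for estimation error [4, Theorem 3], which supplies the second entry of $\Gamma(M)$.

Lee's dissertation [5] also develops this approach. Earlier bounds for GLMs include those of Chen, Guntuboyina and Zhang [6] for Bayes estimation risk, and those of Abramovich and Grinshtein [7], which depend on a ratio of sparse eigenvalues.

Our proof needs none of the three ingredients, for the following reasons.

- **Conditioning replaces integration.** We reveal the other directions to the estimator. The posterior is then an explicit density on the line.
- **Convexity replaces Fisher information.** The assumption $\Phi''\le L$ bounds the curvature of this log-density for every observed value, and that alone bounds the entropy.
- **The prior is isotropic in $M\theta$.** The prior of [1] is isotropic in $\theta$. With ours the spectrum never enters, and both entries of $\Gamma(M)$ are covered at once. Table 1 shows that the gain can be of order $d$.

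Table 1: The two entries of $\Gamma(M)$ compared with the rank.

| $\Lambda_M$ | $\Vert\Lambda_M\Vert_1^2/\Vert\Lambda_M\Vert_2^2$ | $\lambda_d\Vert\Lambda_M^{-1}\Vert_1$ | $\operatorname{rank}(M)$ |
|---|---|---|---|
| $(1,\dots,1)$ | $d$ | $d$ | $d$ |
| $(d,1,\dots,1,0)$ | $<4$ | $0$ | $d-1$ |
| $(1,\frac12,\dots,2^{1-d})$ | $<3$ | $<2$ | $d$ |

The individual devices have precedents. Our prior is Zellner's $g$-prior [8], and revealing side information is standard in lower bounds (see, e.g., [9]). After that reduction, one could finish by citing the van Trees inequality [10] for the $L_2$ risk, or Efroimovich's inequality [11] for both risks. The latter has the strength of the Gaussian logarithmic Sobolev inequality (see [3]). Lemma 6 below makes both citations unnecessary.

The statement of Lemma 6 is also known. It follows from Stam's inequality [12]. The pointwise comparison in its proof is a one-dimensional case of Caffarelli's contraction theorem ([13]; see [14, Theorem 2.2]) and an instance of the dispersive order [15]. Entropy comparisons are derived from contractive transport maps in [16, 17]. We prove the lemma directly and use none of these results. Finally, the value of the $L_2$ risk in Corollary 4 is classical.

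### 2.2 Application to Gaussian Designs

If $M$ has independent standard Gaussian entries, then $\operatorname{rank}(M)=\min(n,d)$ almost surely. For $k\le d$, Corollary 3 gives

$$
R_2(M,\Theta_k)\ge\frac{s(\sigma)}{L}\min\left(\frac kn,1\right)\qquad\text{with probability one.}
$$

In [1, Section 2.2], this rate is obtained with high probability from concentration of singular values. Here only the rank matters, so the bound holds whenever the entries of $M$ have a joint density.

## 3 Proofs of the Main Results

### 3.1 Preliminaries

**Lemma 6.** *Let $p=e^{-V}$ be a probability density on $\mathbb R$, where $V$ is twice differentiable and $V''\le K$ for some $K>0$. Then $h(p)\ge\frac12\log(2\pi e/K)$.*

*Proof.* Let $q$ be the density of $\mathcal N(0,1/K)$. For $t\in\mathbb R$, define $z=z(t)$ by $\int_{-\infty}^{z}q=\int_{-\infty}^{t}p$. We claim that $p(t)\le q(z)$.

The function $D(y):=\log p(t+y)-\log q(z+y)$ is convex, because $D''(y)=K-V''(t+y)\ge0$. It lies above its tangent at $0$, so $D\ge D(0)$ on one of the half-lines $(-\infty,0]$ and $[0,\infty)$. Calling this half-line $J$, we get

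$$
\int_J p(t+y)\,dy\ \ge\ \frac{p(t)}{q(z)}\int_J q(z+y)\,dy .
$$

The two integrals are positive, and they are equal by the choice of $z$. This proves the claim.

If $T$ has density $p$, then its quantile transform $z(T)$ has density $q$. Hence

$$
h(p)=-\mathbb E\log p(T)\ \ge\ -\mathbb E\log q(z(T))=h(q)=\tfrac12\log(2\pi e/K).\qquad\square
$$

### 3.2 Proof of Theorem 2

Let $M^\dagger$ be the pseudo-inverse of $M$, so that $H:=MM^\dagger$ is the orthogonal projection onto the column space of $M$. Fix an estimator $\hat\eta=\hat\eta(X)$ and a number $\beta>0$. Take the prior

$$
\theta:=M^\dagger Z,\qquad Z\sim\mathcal N(0,\beta^2\mathrm I_n),
$$

under which $\eta=M\theta=HZ$.

**Reduction to a line.** Fix $i$ with $H_{ii}=\|He_i\|^2>0$, and define

$$
u:=\frac{He_i}{\sqrt{H_{ii}}},\qquad T:=u^\top Z,\qquad W:=H(Z-Tu).
$$

Since $u$ is a unit vector, $T\sim\mathcal N(0,\beta^2)$ is independent of $Z-Tu$, and hence of $W$. Since $Hu=u$ and $H^\top=H$,

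$$
\eta=W+Tu,\qquad \eta_i=\sqrt{H_{ii}}\;T. \tag{6}
$$

**The posterior on the line.** By (1), (6) and Bayes' rule, for almost every value $(x,w)$ of $(X,W)$ the conditional density of $T$ is $e^{-V}$, where

$$
V(t)=\frac{t^2}{2\beta^2}+\frac1{s(\sigma)}\sum_{j=1}^n\big(\Phi(w_j+tu_j)-t\,x_ju_j\big)+c(x,w)
$$

and $c(x,w)$ is a normalizing constant. Therefore

$$
V''(t)=\frac1{\beta^2}+\frac1{s(\sigma)}\sum_{j=1}^n u_j^2\,\Phi''(w_j+tu_j)\ \le\ \frac1{\beta^2}+\frac L{s(\sigma)}=:K .
$$

Applying Lemma 6 and averaging over $(x,w)$ gives $h(T|X,W)\ge\frac12\log(2\pi e/K)$. By Lemma 1 and (6),

$$
e^{2h(\eta_i|\hat\eta_i)}\ \ge\ e^{2h(\eta_i|X,W)}\ =\ H_{ii}\,e^{2h(T|X,W)}\ \ge\ \frac{2\pi e}{K}\,H_{ii}. \tag{7}
$$

**Summation.** The inequality between the two ends of (7) is trivial when $H_{ii}=0$, so it holds for all $i$. The prior does not depend on $i$, and $\sum_iH_{ii}=r:=\operatorname{rank}(M)$. Thus

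$$
\sum_{i=1}^n e^{2h(\eta_i|\hat\eta_i)}\ \ge\ \frac{2\pi e\,r}{\beta^{-2}+L/s(\sigma)} .
$$

Taking the supremum over $\beta$ and then the infimum over $\hat\eta$ proves the middle inequality of (5).

The first inequality of (5) follows from Lemma 1 applied to each coordinate, since the average squared error under any prior is at most the worst-case squared error.

For the last inequality, $\Lambda_M$ has $r$ nonzero entries, so $\|\Lambda_M\|_1^2\le r\|\Lambda_M\|_2^2$ by Cauchy–Schwarz. The second entry of $\Gamma(M)$ vanishes unless $r=d$, in which case it equals $\sum_{j}\lambda_d/\lambda_j\le d$. Hence $\Gamma(M)\le r$. □

### 3.3 Proofs of Corollaries 3 and 4

For Corollary 3, let $Q$ consist of $\min(k,\operatorname{rank}(M))$ linearly independent columns of $M$. Parameters supported on the corresponding coordinates lie in $\Theta_k$ and form a GLM with design $Q$. Apply Theorem 2 to this model with $\hat\eta=M\hat\theta$. The comparison between the two risks follows from Lemma 1 as before. □

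For Corollary 4, write $X=LM\theta+\xi$ with $\xi\sim\mathcal N(0,Ls(\sigma)\mathrm I_n)$, and take $\hat\theta=M^\dagger X/L$. Then $M\hat\theta-M\theta=H\xi/L$, whose expected squared norm is $s(\sigma)\operatorname{rank}(M)/L$ for every $\theta$. This upper bound on $nR_2(M,\mathbb R^d)$ matches (5). □

## Broader Impact

This work is theoretical. It makes a benchmark for prediction in GLMs easier to verify and to teach, and it supplies explicit constants against which estimators can be compared.
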